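# A Short Convergence Proof for Half-Quadratic Edge-Preserving Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Charbonnier, Blanc-Féraud, Aubert, and Barlaud minimize an edge-preserving least-squares energy by alternating between an image and a field of weights. We give a short, self-contained proof of their convergence theorem, in finite dimension and with exact minimization at each step. For every potential satisfying their edge-preservation conditions, the energies converge, and the increments of the weights and of the image gradients tend to zero. If the potential is also convex, the fitted data, gradients, and weights converge. So do the images when the observation operator is injective. The proof combines the normal equations with one scalar inequality, which also yields the half-quadratic representation. It needs no second derivative, coercivity, strict convexity, uniqueness of the minimizer, or Kurdyka–Łojasiewicz property.**

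## I. Introduction

An image can be recovered from indirect measurements by minimizing the sum of a data misfit and a penalty on differences between neighboring pixels. Edges survive when this penalty grows more slowly than a square, but the optimality equations are then nonlinear. Building on Geman and Reynolds [8], Charbonnier *et al.* [4] replace them with a sequence of weighted least-squares problems. The main result about their algorithm, ARTUR, is the convergence theorem [4, Theorem 3]. Its proof goes through the curvature of a dual potential, a Taylor expansion involving a fourth derivative, and a modulus of monotonicity for strictly convex functions.

This iteration has been studied by many authors [1]–[3], [7], [9]. The simplest argument that we know uses quadratic majorization. It goes back at least to Voss and Eckhardt [17], and a concise instance is given in [5]. The energy decreases, coercivity bounds the iterates, every cluster point is stationary, and uniqueness of the stationary point gives convergence. However, the theorem of [4] assumes neither coercivity nor uniqueness, and each can fail under its hypotheses. Other authors handle nonisolated stationary points through the Kurdyka–Łojasiewicz inequality [6], [10], [12], which is also not among those hypotheses. We know of no earlier complete proof of the theorem as stated.

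We keep the classical descent estimate and complete it with two short arguments. The first bounds the iterates by comparing those that have the same signs. The underlying fact, that weighted least-squares solutions are bounded independently of their positive weights, is due to Dikin (see [16]), Stewart [13], and Todd [15]. Related sign arguments appear in [11], [13], and [14, Lemma 5.3]. We prove the case we need in a few lines.

The second argument is our main contribution. The descent of the energy comes from comparing the potential with the parabola $u^2$. We make the same comparison with $u(u-a)$, where $a$ is a coordinate of a cluster point. For a convex potential, this produces a second quantity that eventually decreases and that controls the distance to the cluster point. Convergence of the whole sequence follows at once. This quantity is related to the logarithmic potential that Straszak and Vishnoi [14] use for damped $\ell_1$ reweighting (see Section IV-D).

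Section II fixes the model. Section III presents the scalar inequality and the half-quadratic representation, and Section IV states the convergence theorem. Section V gives two examples, and Section VI concludes. The proofs are in the appendices and use none of the cited results. Theorems 1–3 are numbered as in [4].

## II. Edge-Preserving Regularization

### A. The Reconstruction Problem

Let $f\in\mathbb R^d$ be the image, $p$ the data, and $R$ the observation matrix. For $\lambda>0$, the energy is

$$J(f)=\|p-Rf\|^2+\lambda^2\sum_k\varphi[(Df)_k]. \tag{1}$$

Here $D$ is any real matrix with $d$ columns. The model of [4] is obtained by stacking the horizontal and vertical difference matrices $D_x$ and $D_y$, together with the diagonal ones if desired.

### B. Conditions on the Potential

We make the following assumptions on the potential $\varphi$ and on its *weighting function* $w(t)=\varphi'(t)/(2t)$.

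a) $\varphi$ is even and continuously differentiable, with $\varphi(0)=0$.

b) $w$ extends continuously to the origin, with $w(0)=M\in(0,+\infty)$.

c) $w$ is strictly decreasing on $[0,+\infty)$ and tends to $0$ at infinity.

It follows that $w$ is even and positive, and that

$$\varphi(t)=\int_0^t 2u\,w(u)\,du\ \ge 0. \tag{2}$$

Thus a)–c) are equivalent to conditions (12a)–(12g) of [4]. We do not use the further conditions (12h) and (12i), which concern $\varphi'''(0)$ and $\varphi^{(4)}(0)$.

## III. Half-Quadratic Regularization

### A. A Scalar Inequality

The following consequence of monotonicity is proved in Appendix A.

*Lemma 1:* Let $w$ be any continuous even function that is nonincreasing on $[0,+\infty)$. Let $a,s,t$ be real. Suppose either that $a=0$, or that $s$ and $t$ both lie within $|a|/2$ of $a$. Then

$$\int_t^s(2u-a)\,w(u)\,du\ \le\ w(t)\,\big[s(s-a)-t(t-a)\big]. \tag{3}$$

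The inequality is strict if $w$ is strictly decreasing on $[0,+\infty)$ and $|s|\ne|t|$.

By (2), the case $a=0$ is the classical quadratic majorization

$$\varphi(s)-\varphi(t)\le w(t)\,(s^2-t^2). \tag{4}$$

The case $a\neq0$ is needed only for the last part of Theorem 3.

### B. The Augmented Energy

Reading (4) first in the variable $s$ and then in the variable $w(t)$ gives the representation theorem of [4] (see Appendix B).

*Theorem 1:* Assume a)–c), and set $\beta=\lim_{t\to+\infty}[\varphi(t)-t^2w(t)]$. This limit exists in $(0,+\infty]$, and there is a strictly convex, strictly decreasing function $\psi:(0,M]\to[0,\beta)$ such that

$$\varphi(s)=\min_{0<v\le M}\,[vs^2+\psi(v)]\qquad\text{for all real } s.$$

The only minimizer is $v=w(s)$.

For a vector of weights $b$ with entries in $(0,M]$, define

$$J^*(f,b)=\|p-Rf\|^2+\lambda^2\sum_k\big[b_k(Df)_k^2+\psi(b_k)\big].$$

With $w$ applied entrywise, Theorem 1 gives

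$$J(f)=\min_b J^*(f,b),\qquad\text{attained only at } b=w(Df). \tag{5}$$

## IV. Deterministic Reconstruction Algorithm

### A. The Iteration

ARTUR minimizes $J^*$ in each variable in turn. By (5), its steps are

$$b^{n+1}=w(Df^n),\qquad f^{n+1}\in\arg\min_f J^*(f,b^{n+1}). \tag{6}$$

The second step is a linear least-squares problem. It has a solution, unique up to an element of

$$\mathcal N=\ker R\cap\ker D.$$

We allow any choice of solution and any initial image $f^0$.

### B. Minimization over the Weights

Let $T(b)=\min_f J^*(f,b)$. We record the following consequence of (5) for completeness (see Appendix C). It is not needed for convergence.

*Theorem 2:* Assume a)–c). If $\hat b$ minimizes $T$ and $\hat f$ minimizes $J^*(\cdot,\hat b)$, then $\hat f$ minimizes $J$.

### C. Convergence

The main theorem is proved in Appendix D.

*Theorem 3:* Assume a)–c), and let $f^n$ and $b^n$ be generated by (6).

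1) The sequence $J_n=J^*(f^n,b^{n+1})=J(f^n)$ is nonincreasing and converges.

2) The increments $b^{n+1}-b^n$ and $Df^{n+1}-Df^n$ tend to zero.

3) If $\varphi$ is convex on $[0,+\infty)$, then $Rf^n$, $Df^n$, and $b^n$ converge, and the component of $f^n$ orthogonal to $\mathcal N$ converges to a minimizer of $J$. If in addition $\mathcal N=\{0\}$, in particular if $R$ has full column rank, then $f^n$ itself converges to a minimizer.

This contains every assertion of [4, Theorem 3], where "full rank" is used to mean that $R$ is injective. When $\mathcal N\ne\{0\}$, the iteration leaves the component in $\mathcal N$ undetermined, and part 3) gives convergence if minimum-norm solutions are chosen.

### D. Remarks

First, the convergence proof does not involve $\psi$. Once the iteration is written as a reweighted least-squares method, we use only (2) and the fact that $w$ is even, continuous, positive, and nonincreasing on $[0,+\infty)$. With $J_n=J(f^n)$, the conclusions therefore also hold for the Huber potential, which condition c) excludes.

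Second, the quantity that forces convergence is a sum of terms

$$\int_a^x(2u-a)\,w(u)\,du .$$

Formally taking $\varphi(t)=|t|$, with $a,x>0$, turns such a term into $(x-a)-\frac a2\log(x/a)$. This combines the $\ell_1$ energy with a logarithmic potential of the kind used in [14, Section 5]. In our setting, Lemma 1 makes the combination monotone near the cluster point, without damping and without a remainder to estimate.

Third, if one also assumes that $J$ is coercive and strictly convex, the classical majorization proof is already short. It consists of Step 2 of Appendix D and a passage to the limit, and we do not claim to shorten that special case. The simplification offered here concerns the theorem without these additional assumptions.

## V. Examples

Two examples show what a proof at full strength must handle. They also identify points left open by the argument in [4, Appendix D].

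### A. An Energy That Is Not Coercive

Take $\varphi(t)=t^2/(1+t^2)$, and suppose that $Rh=0$ and $Dh\ne0$ for some image $h$. Then $J$ is bounded on the line $f+\mathbb Rh$, while the image gradients are not. A bound on the energy therefore need not bound $Df^n$.

In [4], the vanishing of the gradient increments is inferred from that of the weight increments, using the injectivity of $w$ on $[0,+\infty)$. That property alone is insufficient. Both $t_n=n$ and $t_n=(-1)^n$ satisfy $w(t_{n+1})-w(t_n)\to0$. Our proof goes in the opposite direction, from gradients to weights.

### B. A Convex Energy with Many Minimizers

Let $\varphi$ be even, with $\varphi(0)=0$ and

$$\varphi'(t)=2\sin t\quad(0\le t\le\pi/2),\qquad \varphi'(t)=2\quad(t\ge\pi/2).$$

This potential is convex and satisfies all of conditions (12) in [4]. Consider three pixels, of which only the outer two are observed:

$$J(f)=f_1^2+(f_3-10)^2+\varphi(f_2-f_1)+\varphi(f_3-f_2).$$

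Here $\mathcal N=\{0\}$, yet $\nabla J$ vanishes at $(1,c,9)$ for every $c\in[1+\pi/2,\,9-\pi/2]$. These minimizers have different image gradients. Showing that all cluster points are minimizers thus does not prove part 3). The argument in [4], which uses uniqueness and strict convexity, does not cover this case.

## VI. Conclusion

Under the edge-preservation conditions, the convergence theorem for ARTUR follows from testing the normal equations in three directions. A difference of iterates with equal signs gives boundedness. A difference of consecutive iterates gives descent. For a convex potential, the difference between an iterate and a cluster point gives convergence. For nonconvex potentials, as in [4], no convergence of the images is asserted.

## Appendix A: Proof of Lemma 1

Both sides of (3) are unchanged when $(a,s,t)$ is replaced by $(-a,-s,-t)$. When $a=0$, they are also unchanged when $(s,t)$ is replaced by $(|s|,|t|)$. We may therefore assume that $s,t\ge a/2\ge0$. The right side minus the left side equals

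$$\int_t^s(2u-a)\,[w(t)-w(u)]\,du .$$

For $u$ strictly between $t$ and $s$, the first factor is positive, and the second is zero or has the sign of $s-t$. Hence the integral is nonnegative. It is positive if $w$ is strictly decreasing and $s\ne t$. ∎

## Appendix B: Proof of Theorem 1

Since $w$ maps $[0,+\infty)$ bijectively onto $(0,M]$, we may define

$$\psi(w(t))=\varphi(t)-t^2w(t),\qquad t\ge0.$$

With $v=w(t)$, inequality (4) and its strict form say that

$$\varphi(s)\le vs^2+\psi(v),\qquad\text{with equality exactly when } v=w(s).$$

This proves the representation and the uniqueness of the minimizer.

With $v_0=w(s)$, the same statement reads

$$\psi(v)>\psi(v_0)-s^2(v-v_0)\qquad\text{for all } v\ne v_0.$$

So at every $v_0\in(0,M]$, the graph of $\psi$ has a supporting line of nonpositive slope that touches it only there. Hence $\psi$ is strictly convex and strictly decreasing. By monotonicity its limit at $0^+$ exists, and this limit is $\beta$. As $\psi(M)=0$, the values of $\psi$ lie in $[0,\beta)$. ∎

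## Appendix C: Proof of Theorem 2

For every $f$, (5) gives

$$J(\hat f)\le J^*(\hat f,\hat b)=T(\hat b)\le T(w(Df))\le J^*(f,w(Df))=J(f).\qquad∎$$

## Appendix D: Proof of Theorem 3

The vectors $x(f)=(Rf-p,\,Df)$ form an affine subspace $\mathcal A$ of some $\mathbb R^m$. On coordinates $i$ of the first block, put $\varphi_i(t)=t^2$ and $w_i=1$. On those of the second block, put $\varphi_i=\lambda^2\varphi$ and $w_i=\lambda^2w$. Then $\varphi_i'(t)=2t\,w_i(t)$, Lemma 1 applies to each $w_i$, and

$$J(f)=F(x(f)),\qquad\text{where } F(x)=\sum_i\varphi_i(x_i)\ge0 .$$

Write $x^n=x(f^n)$. By (6), $x^{n+1}$ minimizes $\sum_i w_i(x_i^n)\,x_i^2$ over $x\in\mathcal A$. The normal equations are

$$\sum_i w_i(x_i^n)\,x_i^{n+1}\,(y_i-z_i)=0\qquad\text{for all } y,z\in\mathcal A. \tag{D1}$$

*Step 1: Boundedness.* Fix $l\ge0$, and suppose that $x^n$ has the same sign pattern in $\{-,0,+\}^m$ as $x^{l+1}$. Equation (D1) at step $l$, with $y=x^n$ and $z=x^{l+1}$, gives

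$$\sum_i w_i(x_i^l)\,|x_i^{l+1}|\,|x_i^n|=\sum_i w_i(x_i^l)\,|x_i^{l+1}|^2 .$$

This bounds $|x_i^n|$ independently of $n$ wherever $x_i^{l+1}\ne0$, and the other coordinates of $x^n$ vanish. There are finitely many sign patterns, so the whole sequence lies in a cube $[-G,G]^m$. Let $\mu=\min_i w_i(G)>0$. Then every $w_i$ is at least $\mu$ on $[-G,G]$.

*Step 2: Descent.* Apply (4) in each coordinate, and then (D1) with $y=x^n$ and $z=x^{n+1}$:

$$\begin{aligned}F(x^n)-F(x^{n+1})&\ge\sum_i w_i(x_i^n)\big[(x_i^n)^2-(x_i^{n+1})^2\big]\\&=\sum_i w_i(x_i^n)\,(x_i^n-x_i^{n+1})^2\ \ge\ \mu\|x^{n+1}-x^n\|^2 .\end{aligned}$$

By (5), $J^*(f^n,b^{n+1})=J(f^n)=F(x^n)$. This nonnegative sequence is nonincreasing, so it converges, and $x^{n+1}-x^n\to0$. Since $b^{n+1}=w(Df^n)$ and $w$ is uniformly continuous on $[-G,G]$, we also have $b^{n+1}-b^n\to0$. This proves parts 1) and 2).

*Step 3: Convergence.* Suppose that $\varphi$ is convex on $[0,+\infty)$. Its derivative is odd, so it is nondecreasing on $\mathbb R$, and $F$ is convex. Let $a\in\mathcal A\cap[-G,G]^m$ be a cluster point of $(x^n)$. By Step 2, $F(a)\le F(x^n)$ for all $n$. Define

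$$K(x)=\sum_i\int_{a_i}^{x_i}(2u-a_i)\,w_i(u)\,du .$$

Splitting $2u-a_i$ as $u+(u-a_i)$ gives

$$K(x^n)=\tfrac12\big[F(x^n)-F(a)\big]+\sum_i\int_{a_i}^{x_i^n}(u-a_i)\,w_i(u)\,du\ \ge\ \tfrac\mu2\|x^n-a\|^2. \tag{D2}$$

Choose $r>0$ such that $4r\le|a_i|$ whenever $a_i\ne0$. If $\|x^n-a\|\le r$ and $\|x^{n+1}-x^n\|\le r$, then Lemma 1 applies in every coordinate and yields

$$\begin{aligned}K(x^{n+1})-K(x^n)&\le\sum_i w_i(x_i^n)\,x_i^{n+1}(x_i^{n+1}-a_i)-\sum_i w_i(x_i^n)\,x_i^n(x_i^n-a_i)\\&=\tfrac12\langle\nabla F(x^n),\,a-x^n\rangle\ \le\ \tfrac12\big[F(a)-F(x^n)\big]\ \le\ 0.\end{aligned} \tag{D3}$$

Here the first sum vanishes by (D1), and the bound on the inner product is the convexity of $F$.

Since $K$ is continuous and $K(a)=0$, a subsequence of $K(x^n)$ tends to zero. We can thus choose $n_0$ such that $K(x^{n_0})\le\mu r^2/2$ and $\|x^{n+1}-x^n\|\le r$ for all $n\ge n_0$. For such $n$, the bound $K(x^n)\le\mu r^2/2$ implies $\|x^n-a\|\le r$ by (D2), and hence $K(x^{n+1})\le K(x^n)$ by (D3). By induction, $K(x^n)$ is nonincreasing from $n_0$ on. Its limit is therefore zero, and (D2) gives $x^n\to a$. Thus $Rf^n$, $Df^n$, and $b^{n+1}=w(Df^n)$ converge.

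Finally, passing to the limit in (D1) gives $\langle\nabla F(a),y-a\rangle=0$ for all $y\in\mathcal A$. So $a$ minimizes the convex function $F$ on $\mathcal A$. The map $f\mapsto x(f)$ ignores the component of $f$ in $\mathcal N$ and is an affine bijection from $\mathcal N^\perp$ onto $\mathcal A$. Hence the component of $f^n$ in $\mathcal N^\perp$ converges to a minimizer of $J$. This proves part 3). ∎

## References

[1] M. Allain, J. Idier, and Y. Goussard, "On global and local convergence of half-quadratic algorithms," *IEEE Trans. Image Processing*, vol. 15, pp. 1130–1142, 2006.

[2] N. Bissantz, L. Dümbgen, A. Munk, and B. Stratmann, "Convergence analysis of generalized iteratively reweighted least squares algorithms on convex function spaces," *SIAM J. Optim.*, vol. 19, pp. 1828–1845, 2009.

[3] T. F. Chan and P. Mulet, "On the convergence of the lagged diffusivity fixed point method in total variation image restoration," *SIAM J. Numer. Anal.*, vol. 36, pp. 354–367, 1999.

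[4] P. Charbonnier, L. Blanc-Féraud, G. Aubert, and M. Barlaud, "Deterministic edge-preserving regularization in computed imaging," *IEEE Trans. Image Processing*, vol. 6, pp. 298–311, 1997.

[5] K. N. Chaudhury, "On the convergence of the IRLS algorithm in non-local patch regression," arXiv:1303.0417, 2013.

[6] E. Chouzenoux, A. Jezierska, J.-C. Pesquet, and H. Talbot, "A majorize-minimize subspace approach for $\ell_2$–$\ell_0$ image regularization," *SIAM J. Imaging Sci.*, vol. 6, pp. 563–591, 2013.

[7] A. H. Delaney and Y. Bresler, "Globally convergent edge-preserving regularized reconstruction: An application to limited-angle tomography," *IEEE Trans. Image Processing*, vol. 7, pp. 204–221, 1998.

[8] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 14, pp. 367–383, 1992.

[9] M. Nikolova and M. K. Ng, "Analysis of half-quadratic minimization methods for signal and image recovery," *SIAM J. Sci. Comput.*, vol. 27, pp. 937–966, 2005.

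[10] P. Ochs, A. Dosovitskiy, T. Brox, and T. Pock, "On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision," *SIAM J. Imaging Sci.*, vol. 8, pp. 331–372, 2015.

[11] D. P. O'Leary, "On bounds for scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 132, pp. 115–117, 1990.

[12] M. Robini *et al.*, "Inexact half-quadratic optimization for image reconstruction," in *Proc. IEEE Int. Conf. Image Processing*, 2016, HAL hal-02071649.

[13] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, pp. 189–193, 1989.

[14] D. Straszak and N. K. Vishnoi, "IRLS and slime mold: Equivalence and convergence," arXiv:1601.02712, 2016.

[15] M. J. Todd, "A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm," *Oper. Res.*, vol. 38, pp. 1006–1018, 1990.

[16] R. J. Vanderbei and J. C. Lagarias, "I. I. Dikin's convergence result for the affine-scaling algorithm," *Contemp. Math.*, vol. 114, pp. 109–119, 1990.

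[17] H. Voss and U. Eckhardt, "Linear convergence of generalized Weiszfeld's method," *Computing*, vol. 25, pp. 243–251, 1980.
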